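\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\iy}{\infty}
\newcommand{\w}{\wedge}
\newcommand{\To}{\Rightarrow}
\newcommand{\AT}{\mathit{AT}}
\newcommand{\TT}{\widehat{\mathit{TT}}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inc}{in}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\dv}{div}

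\begin{document}

\title[Selfish routing in heavy traffic]{Selfish routing in heavy traffic: equilibrium and its diffusion limit in acyclic single-destination networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An acyclic network of single-server FIFO queues is considered in heavy traffic. It has several origins and one destination, has no transit times, and starts empty. Customers decide whether to join and which route to take, and pay for the delay they actually incur. We show that following the currently shortest route, and leaving on arrival if it is too long, is an $\eps$-Nash equilibrium with probability approaching 1, and that under this rule the regret of every customer, measured against the realized traffic, vanishes. Conversely, all nonanticipating strategy profiles with vanishing regret have the same diffusion limit, an obliquely reflected Brownian motion in a polyhedron built from the critical cuts of the network. When all interarrival and service times have the same coefficient of variation, the stationary law of this limit is explicit. If, in addition, there is one origin and the service rates have no second order terms, the stationary delay has a truncated Erlang law whose order is the rank of the critical cuts, and Braess's paradox cannot occur.
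\end{abstract}

\maketitle

\section{\textbf{Introduction}}\label{sec1}

Since Naor \cite{naor}, much of the theory of strategic queueing has concerned a customer who looks at a queue and decides whether to join it (see \cite{hashav}). In a network the customer must also choose a route. His delay at a station that he has not yet reached depends on what other customers do in the meantime, including those who arrive after him, and this makes equilibria hard to find even in small examples.

Atar and Saha \cite{atasah} overcame the analogous difficulty for join-or-leave decisions at one many-server station. They took the payoff to be the realized cost, and introduced the notion of an $\eps$-Nash equilibrium with high probability (w.h.p.). Their equilibrium rests on Reiman's snapshot principle (RSP) \cite{rei}, according to which a heavily loaded system hardly changes during the stay of one customer. RSP was discovered in networks with exogenous routing. When customers choose their routes, they are able to move a whole queue's worth of work within the duration of a single trip. One is thus led to ask whether the principle survives selfish routing, whether it determines the equilibrium, and how much congestion results. This paper answers these questions for networks with one destination.

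The model is an arbitrary acyclic graph with a single-server FIFO queue on each edge, initially empty. Time is spent only in the queues and in service. Arrivals at the origins are renewal processes, and service times are i.i.d.; all these distributions are continuous and have finite variance. The regime is conventional heavy traffic: no cut is overloaded, and any positive number of cuts are critically loaded. There are three results.

First, suppose that at each node a customer takes the first edge of a currently shortest route, having joined only if that route was short enough. This is an $\eps$-Nash equilibrium w.h.p. It is also \emph{regret-free}: w.h.p., no customer finds in hindsight that another action would have been noticeably better against the realized traffic (Theorem \ref{th1}).

Second, RSP is a consequence of equilibrium. Under \emph{every} regret-free sequence of nonanticipating strategy profiles, RSP holds and the queue lengths converge to one and the same reflected Brownian motion (Theorem \ref{th2}). Its dimension $k$ is the rank of the family of critical cuts. With one origin and a finite cost of leaving, its state space is a multiple of the convex hull of zero and the minimum cuts.

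Third, if all interarrival and service times have the same coefficient of variation, as in Markovian networks, the stationary density of the limit is exponential, provided that this function is integrable (Theorem \ref{th3}). For a network with one origin and no second order terms in the service rates, the stationary delay then depends on the topology only through $k$, and is that of $k$ stations in tandem. Adding capacity cannot increase $k$, so the limit exhibits no Braess paradox in this case. The paradox returns when second order terms are allowed (Remark \ref{rem2}). For its occurrence in queueing networks outside heavy traffic, see \cite{cohkel,csz}.

Apart from \cite{atasah}, the closest work is that of Laws \cite{laws} and Kelly and Laws \cite{kellaw}. They recognized that cut constraints govern dynamic routing in heavy traffic, and that shortest expected delay routing should pool resources. Their setting allows general sets of routes, and their analysis is carried out on the approximating Brownian model. For parallel queues, pooling goes back to Foschini and Salz \cite{fossal}. We know of no earlier proof of a heavy traffic limit under shortest delay routing in a general multi-hop network, nor of a result identifying the diffusion limit of a whole class of equilibria in such a network. Exponential stationary laws of reflected Brownian motions were studied by Harrison and Williams \cite{harwil}, whose approximation by smooth domains we use. A related product form, for bandwidth sharing, appears in \cite{kklw}.

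There is also a deterministic theory of equilibrium flows over time \cite{kocsku}. Cominetti, Correa and Olver \cite{cco} proved, for one origin, that such flows reach a steady state, using a dual linear program as a potential. Olver, Sering and Vargas Koch \cite{osv} proved that approximate equilibria converge to these flows. Section \ref{sec4} adapts the argument of \cite{cco} to several origins and to customers who may leave. It measures time at the destination, as do Graf, Ritter and Vargas Koch \cite{grv} for flows with tolls. The fluid paths of Section \ref{sec3} are a version, without transit times, of the instantaneous dynamic equilibria of Graf, Harks and Sering \cite{ghs}, and we show that a duality gap is a Lyapunov function for them as well. In our setting the deterministic models, started empty, remain empty. All congestion is caused by noise that accumulates over many trip durations. We pass from one time scale to the other by the method of Bramson \cite{bra} and Williams \cite{wil}.

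\medskip

We write $a\w b$ and $a\vee b$ for the minimum and maximum, $\|\cdot\|$ for the Euclidean norm, $\|f\|_T=\sup_{t\le T}\|f(t)\|$, and $\Osc(f,I)=\sup_{s,t\in I}\|f(t)-f(s)\|$. Uniform convergence on compacts is abbreviated u.o.c., and $\To$ is convergence in law. A sequence of processes is $C$-tight if it is tight in the Skorohod topology and its limit points are continuous. A $(b,\Sigma)$-BM is a Brownian motion from zero with drift $b$ and covariance $\Sigma$. The letter $K$ denotes positive constants that depend only on the model data and may change from line to line.

Section \ref{sec2} contains the model and the results. Sections \ref{sec3} and \ref{sec4} study the time scale of one trip, under snapshot routing and under regret-free routing, respectively. Section \ref{sec5} proves RSP and the first two theorems, and Section \ref{sec6} proves the third.

\section{\textbf{Model and Main Results}}\label{sec2}

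We describe in turn the network, the game and the limit process.

Consider a finite acyclic directed graph with nodes $V\cup\{d\}$ and edges $\calE$, parallel edges being allowed. The node $d\notin V$ is the destination, and $O\subset V$ is the set of origins. Every node lies on a path from an origin to $d$. In any formula involving an edge $e$, the letters $u$ and $v$ denote its tail and head. For $\pi\in\R^V$ we set $\pi_d=0$ and $\Delta_e\pi=\pi_u-\pi_v$. For $U\subset V$, the sets of edges leaving and entering $U$ are $\out U$ and $\inc U$.

Each origin $i$ and each edge $e$ carries an i.i.d.\ sequence of positive random variables with mean $1$, a continuous distribution function, and finite variance $c_i^2$, respectively $c_e^2$. These sequences are independent, and are called the \emph{primitives}. In the $n$th system, the interarrival times at $i$ and the successive service times at $e$ are obtained by dividing them by
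\[
\la^n_i=n\la_i+\sqrt n\hat\la_i+o(\sqrt n),\qquad
\mu^n_e=n\mu_e+\sqrt n\hat\mu_e+o(\sqrt n),
\]
where $\la_i,\mu_e>0$. Let $E^n_i$ and $S^n_e$ be the corresponding renewal processes, and
\[
\hat E^n_i(t)=n^{-1/2}(E^n_i(t)-n\la_it),\qquad \hat S^n_e(t)=n^{-1/2}(S^n_e(t)-n\mu_et).
\]
By the functional central limit theorem, these converge jointly to independent $(\hat\la_i,\la_ic_i^2)$- and $(\hat\mu_e,\mu_ec_e^2)$-BMs. Put $\la_u=0$ for $u\notin O$, and regard $\la$ and $\mu$ as measures. The heavy traffic assumption is
\begin{equation}\label{HT}
\la(U)\le\mu(\out U)\ \text{ for all } U\subset V,\ \text{ with equality for some } U\ne\emptyset.
\end{equation}
A nonempty $U$ for which equality holds is \emph{critical}, and $\out U$ is then a \emph{critical cut}.

The network starts empty. Customer $(i,j)$, the $j$th to arrive at origin $i$, arrives at time $\AT^n_{ij}$, and either leaves at once or joins. If he joins, then at $i$ and at every later node other than $d$ he chooses an outgoing edge and enters its queue. Servers work in FIFO order and do not idle when they have customers. Let $Q^n_e$ be the number of customers at $e$, $B^n_e$ the cumulative busy time, and $D^n_e=S^n_e\circ B^n_e$ the departure process. Let $R^n_i$ count the customers who leave on arrival at $i$, let $J^n_i=E^n_i-R^n_i$, and let $J^n_u=0$ for $u\notin O$. Then
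\begin{equation}\label{bal}
\sum_{e\in\out\{u\}}(Q^n_e+D^n_e)=J^n_u+\sum_{e\in\inc\{u\}}D^n_e,\qquad u\in V.
\end{equation}
All processes are right-continuous, and $\hat Q^n=n^{-1/2}Q^n$. Almost surely, distinct finite sets of interarrival and service times have distinct sums. Hence, whatever the customers do, no two arrivals or service completions coincide.

Let $X^n_e(t)$ be the time by which all customers present at $e$ at time $t$ have been served, with $X^n_e(t)=t$ if there are none. For a path $P=(e_1,\dots,e_l)$ put $X^n_P=X^n_{e_l}\circ\dots\circ X^n_{e_1}$. A customer who starts along $P$ at time $t$ completes it at time $X^n_P(t)$. In hindsight, the earliest time at which $d$ could be reached from $u$ is
\begin{equation}\label{A}
A^n_u(t)=\min\{X^n_P(t):P\text{ is a path from $u$ to $d$}\},\qquad A^n_d(t)=t.
\end{equation}

We turn to the game. For each origin we are given a continuous, strictly increasing function $h_i:\R_+\to\R_+$ with $h_i(0)=0$, and a cost of leaving $r_i=h_i(\theta_i)$, where $\theta_i\in(0,\iy)$. We also allow $r_i=\theta_i=\iy$, meaning that leaving is not permitted. The cost $C^n_{ij}$ of customer $(i,j)$ is $r_i$ if he leaves and $h_i(\TT^n_{ij})$ if he joins, where $\TT^n_{ij}$ is $\sqrt n$ times his travel time to $d$.

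A \emph{strategy} selects each decision of a customer as a measurable function of the \emph{history}. The history consists of all arrivals, service completions and decisions so far, with their times, together with an auxiliary random element independent of the primitives. A \emph{profile} $\sigma=\{\sigma_{ij}\}$ assigns a strategy to each customer. Following \cite{atasah}, a sequence of profiles $\{\sigma^n\}$ is an \emph{$\eps$-Nash equilibrium w.h.p.}\ if, for every $T$, there are events of probability tending to $1$ on which
\begin{equation}\label{nash}
C^n_{ij}(\sigma^n)\le C^n_{ij}(\sigma',\sigma^{n,ij})+\eps
\quad\text{for all $(i,j)$ with $\AT^n_{ij}\le T$ and all strategies $\sigma'$.}
\end{equation}
On the right side the system is run again with the same primitives, with $(i,j)$ using $\sigma'$ and all others keeping their strategies $\sigma^{n,ij}$.

The \emph{regret} of a customer $(i,j)$ who arrives at time $t$ is
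\[
C^n_{ij}-r_i\w h_i\big(\sqrt n(A^n_i(t)-t)\big)\ \ge0.
\]
A sequence of profiles is \emph{regret-free} if, for every $T$, the largest regret among the customers who arrive by time $T$ tends to zero in probability. This is the stochastic counterpart of the approximate equilibria of \cite{osv}.

For $q\in\R_+^\calE$ define
\[
\ell_u(q)=\min\Big\{\sum_{e\in P}\frac{q_e}{\mu_e}:P\text{ is a path from $u$ to $d$}\Big\},\qquad
\rho_e(q)=\frac{q_e}{\mu_e}-\Delta_e\ell(q)\ \ge0.
\]
In the \emph{snapshot strategy}, a customer who has to decide at time $t$ looks only at $q=\hat Q^n(t-)$. On arrival at $i$, he joins if and only if $\ell_i(q)\le\theta_i$. At each node he takes an outgoing edge with $\rho_e(q)=0$, ties being broken by a fixed order.

\begin{thm}\label{th1}
Assume \eqref{HT}. The sequence of profiles in which all customers use the snapshot strategy is an $\eps$-Nash equilibrium w.h.p.\ for every $\eps>0$, and is regret-free.
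\end{thm}

To describe the limit, call $f\in\R^\calE$ a \emph{feasible flow} if $0\le f\le\mu$ and the net outflow from each $u\in V$ is $\la_u$. Feasible flows exist by \eqref{HT} and the max-flow min-cut theorem. Let $\calE_1$ be the set of edges saturated by all feasible flows, and $\calE_0$ the set of edges used by none. By averaging, we can fix a feasible flow $f$ with $0<f_e<\mu_e$ on all the remaining edges, which we call \emph{free}.

A node is \emph{wet} if it is incident to an edge outside $\calE_0$, and \emph{dry} otherwise. The free edges, regarded as undirected, partition the wet nodes into connected components, called \emph{pools}. Number the pools that do not contain $d$ by $1,\dots,k$. Let $\be_u$ be the $l$th basis vector of $\R^k$ if $u$ is in pool $l$, and let $\be_u=0$ if $u$ is dry or in the pool of $d$. A \emph{detour} is a path of one or more edges of $\calE_0$, whose endpoints are wet and whose inner nodes are dry. For an edge $e$ or a detour $P$ from $u$ to $v$, write $\bn_e$, respectively $\bn_P$, for $\be_u-\be_v$.

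Let $G\subset\R^k$ be the polyhedron defined by the inequalities
\begin{equation}\label{G}
\bn_e\cdot z\ge0\quad(e\in\calE_1),\qquad
-\bn_P\cdot z\ge0\quad(P\text{ a detour}),\qquad
\theta_i-\be_i\cdot z\ge0\quad(\theta_i<\iy).
\end{equation}
We list these as $\gamma_j(z)\ge0$, and denote the gradient of $\gamma_j$ by $\nu_j$. Let $\calC$ be the cone defined by the first two families alone. Put
\begin{gather*}
L=\sum_{e\in\calE_1}\mu_e\be_u\bn_e^\top,\qquad
b=\sum_{i\in O}\hat\la_i\be_i-\sum_{e\in\calE_1}\hat\mu_e\bn_e,\\
\Sigma=\sum_{i\in O}\la_ic_i^2\be_i\be_i^\top+\sum_{e\in\calE_1}\mu_ec_e^2\bn_e\bn_e^\top,
\end{gather*}
and consider the equation
\begin{equation}\label{RBM}
LZ(t)=LZ(0)+W(t)+\sum_j\nu_jY_j(t),\qquad Z(t)\in G,\qquad \int1_{\{\gamma_j(Z)>0\}}dY_j=0.
\end{equation}
Here $W$ is a $(b,\Sigma)$-BM with respect to some filtration, $Z$ and $Y$ are continuous and adapted, and each $Y_j$ is nondecreasing and starts at zero. By Lemma \ref{geom} below, a solution exists and $Z$ is unique in law. The coordinates of $Z$ represent the delays from the pools to $d$. The three kinds of reflection represent idleness of a critical server, use of a detour, and customers who leave.

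The same lemma shows that $k$ is the rank of the indicator vectors of the critical cuts in $\R^\calE$, and that $\calC$ is generated by the indicators of the critical sets. If there is one origin $o$ and $\theta_o<\iy$, then $G$ is $\theta_o$ times the convex hull of these indicators and zero.

\begin{thm}\label{th2}
Assume \eqref{HT}, and let $Z$ solve \eqref{RBM} with $Z(0)=0$. Under every regret-free sequence of profiles, $\hat Q^n\To Q$, where
\[
Q_e=\mu_e\,\bn_e\cdot Z\quad(e\in\calE_1),\qquad Q_e=0\quad(e\notin\calE_1).
\]
Moreover, $\ell_i(\hat Q^n)\To\be_i\cdot Z$, $i\in O$, jointly with $\hat Q^n$. For every $T$, the maximum of $|\TT^n_{ij}-\ell_i(\hat Q^n(\AT^n_{ij}))|$ over the customers who join by time $T$ tends to zero in probability.
\end{thm}

\begin{thm}\label{th3}
Assume \eqref{HT}, and that all $c_i^2$ and $c_e^2$ have a common value $c^2$.

i. If $\exp(b\cdot z/c^2)$ is integrable over $G$, as it is when all $\theta_i$ are finite, then $Z$ has a unique stationary law, and its density is proportional to this function.

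ii. Let $\hat\mu=0$. If there is one origin $o$, and $\theta_o<\iy$ or $\hat\la_o<0$, then the stationary delay $\be_o\cdot Z$ has density proportional to
\[
x^{k-1}\exp(\hat\la_ox/c^2),\qquad 0<x<\theta_o.
\]
For any number of origins, if all $\theta_i=\iy$ and $\hat\la=-\beta\la$ with $\beta>0$, then the stationary population $\sum_eQ_e$ is Erlang of order $k$ and rate $\beta/c^2$.

iii. Suppose that a network as in (ii) is enlarged by adding nodes or edges or by raising some $\mu_e$, with arrivals and costs unchanged, and that the enlarged network satisfies the same assumptions. Then $k$ does not increase, and the laws in (ii) do not increase in the stochastic order.
\end{thm}

Theorem \ref{th3} concerns the limit process. Convergence of stationary laws of the prelimit systems is not addressed.

\begin{rem}\label{rem1}
\emph{The two notions of equilibrium.}
In \eqref{nash}, the other customers may react to a deviation. Regret treats the traffic as given. Theorem \ref{th1} establishes both properties, whereas Theorem \ref{th2} assumes the second. We do not claim that every sequence satisfying \eqref{nash} is regret-free, since \eqref{nash} admits strategies that detect the deviation of one customer and threaten to obstruct his route.
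\end{rem}

\begin{rem}\label{rem2}
\emph{Braess's paradox can occur if $\hat\mu\ne0$.}
Take a Markovian network with one origin $o$, $\la_o=2$, $\theta_o<\iy$, and edges $(o,1)$, $(o,2)$, $(1,d)$, $(2,d)$, each with $\mu_e=1$. Let $\hat\mu_e=-1$ on $(o,1)$ and $(2,d)$, and $\hat\mu_e=1$ on the other two edges. Then $G=\{0\le z_1,z_2\le z_o\le\theta_o\}$ and $b\cdot z=\hat\la_oz_o+2(z_2-z_1)$. A new edge $(1,2)$ belongs to $\calE_0$. By Theorem \ref{th3}(i), its effect is to condition the stationary law on $\{z_1\le z_2\}$. Given $z_o=x$, the pair $(z_1,z_2)/x$ has density proportional to $\exp(2x(y_2-y_1))$ on $[0,1]^2$, so the conditional probability of this event increases strictly with $x$. Hence the new edge makes the stationary delay strictly larger in the stochastic order.
\end{rem}

\section{\textbf{Snapshot Routing}}\label{sec3}

This section sets up the analysis on the time scale $n^{-1/2}$ of one trip, and carries it out for the snapshot strategy. The estimates must hold for all deviations at once, so we make them deterministic.

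A \emph{sample sequence} specifies, for each $n$ in an infinite subset of $\N$, a realization of the primitives and an action (a route, or leaving) for each customer. We require that no two events coincide, and that $(\hat E^n,\hat S^n)$ converges u.o.c.\ to a continuous function. The sequence is of \emph{type S} if, for each $n$, all customers but at most one act as the snapshot strategy prescribes. It is of \emph{type H}, for hindsight, if for each $T$ the largest regret among arrivals by time $T$ tends to zero.

Statements about sample sequences are transferred to the stochastic model as follows. For each $\eta>0$ there are events $\Omega^n$, determined by the primitives, such that
\begin{equation}\label{Om}
\begin{gathered}
\liminf_n\PP(\Omega^n)\ge1-\eta,\text{ and every sequence $\omega_n\in\Omega^n$ has a subsequence}\\
\text{along which $(\hat E^n,\hat S^n)(\omega_n)$ converges u.o.c.\ to a continuous function.}
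\end{gathered}
\end{equation}
Indeed, take a compact set of continuous paths to which the limit BM gives probability greater than $1-\eta$. Let $\Omega^n$ be the event that $(\hat E^n,\hat S^n)$ is within Skorohod distance $\eps_n$ of this set, where $\eps_n\to0$ slowly enough.

A \emph{fluid path} is a collection of Lipschitz functions $(q_e,a_e,g_e,m_u)$ on $\R_+$. The functions $a_e$, $g_e$ and $m_u$ are nondecreasing, and represent entries to $e$, departures from $e$, and customers joining at $u$. They satisfy $g(0)=0$, $m(0)=0$, $q_e=a_e-g_e\ge0$, and, almost everywhere,
\begin{gather}
\sum_{e\in\out\{u\}}\dot a_e=\dot m_u+\sum_{e\in\inc\{u\}}\dot g_e,\qquad u\in V,\label{fl}\\
\dot m_u\le\la_u,\qquad \dot g_e\le\mu_e,\qquad \dot g_e=\mu_e\ \text{ where }q_e>0.\notag
\end{gather}
The Lipschitz constants are thus at most $K$. The function $X_e(x)=x+q_e(x)/\mu_e$ is nondecreasing. Since $q_e>0$ on $[x,X_e(x))$, we have
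\begin{equation}\label{fifo}
g_e(X_e(x))=a_e(x).
\end{equation}
Define $X_P$ and $A_u$ from the $X_e$ as in Section \ref{sec2}. A fluid path is of \emph{type S} if, almost everywhere,
\begin{equation}\label{S}
\dot a_e=0\text{ where }\rho_e(q)>0,\qquad
\dot m_i=\begin{cases}\la_i&\text{where }\ell_i(q)<\theta_i,\\0&\text{where }\ell_i(q)>\theta_i.\end{cases}
\end{equation}

\begin{lem}\label{local}
Consider a sample sequence and times $t_n\le T$ with $\sup_n\|\hat Q^n\|_{t_n}<\iy$. There is a fluid path such that, along a subsequence and for all paths $P$,
\[
\hat Q^n(t_n+x/\sqrt n)\to q(x),\qquad \sqrt n\big(X^n_P(t_n+x/\sqrt n)-t_n\big)\to X_P(x),
\]
u.o.c.\ in $x\ge0$. The increments of $n^{-1/2}D^n$ and $n^{-1/2}J^n$ over $[t_n,t_n+x/\sqrt n]$ converge u.o.c.\ to $g(x)$ and $m(x)$. If the sample sequence is of type S, so is the fluid path.
\end{lem}

\begin{proof}
The limit of $(\hat E^n,\hat S^n)$ is continuous. Hence the increments of $n^{-1/2}E^n_i$ and $n^{-1/2}S^n_e$ over $[t,t+x/\sqrt n]$ are $\la_ix+o(1)$ and $\mu_ex+o(1)$, uniformly for bounded $t$ and $x$. Over such an interval, the increment of $n^{-1/2}D^n_e$ is therefore at most $\mu_ex+o(1)$, with equality if the server is busy throughout. That of $n^{-1/2}J^n_i$ is at most $\la_ix+o(1)$, with equality if at most one customer leaves. By \eqref{bal}, $\hat Q^n$ changes by at most $Kx+o(1)$. The Arzel\`a--Ascoli theorem gives a subsequential limit, and it is a fluid path.

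During $(t,X^n_e(t)]$ the server is busy and completes exactly $Q^n_e(t)$ services. Thus
\begin{equation}\label{exit}
\sqrt n(X^n_e(t)-t)=\hat Q^n_e(t)/\mu_e+o(1),
\end{equation}
uniformly as long as $t$ and $\hat Q^n_e(t)$ are bounded. The convergence to $X_P$ follows by composition.

Suppose that the sequence is of type S, and $\rho_e(q)>0$ on a compact interval. For large $n$, at most one customer enters $e$ during the corresponding time interval, so $a_e$ is constant there. The conditions on $m_i$ follow in the same way.
\end{proof}

We call such a fluid path a \emph{local limit} at $\{t_n\}$. Its distance from equilibrium is measured by the duality gap
\begin{equation}\label{Phi}
\begin{split}
\Phi(q)&=\sum_eq_e-\sum_i\la_i(\ell_i(q)\w\theta_i)\\
&=\sum_e\Big(1-\frac{f_e}{\mu_e}\Big)q_e+\sum_ef_e\rho_e(q)+\sum_i\la_i(\ell_i(q)-\theta_i)^+.
\end{split}
\end{equation}
The second expression follows from $\sum_ef_e\Delta_e\ell=\sum_i\la_i\ell_i$, and all its terms are nonnegative. For $\pi\in\R_+^V$ let
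\[
F(\pi)=\sum_e\mu_e(\Delta_e\pi)^+-\sum_i\la_i(\pi_i\w\theta_i).
\]
By the \emph{level sets} of $\pi$ we mean the sets $U_\alpha=\{u\in V:\pi_u>\alpha\}$, $\alpha\ge0$.

\begin{lem}\label{cut}
One has $F\ge0$. There is $\eta_0>0$ such that $F(\pi)=0$ whenever all level sets $U$ of $\pi$ satisfy
\[
\mu(\out U)\le\la(\{i\in U\cap O:\pi_i\le\theta_i\})+\eta_0.
\]
\end{lem}

\begin{proof}
We have
\[
F(\pi)=\int_0^\iy[\mu(\out U_\alpha)-\la(U_\alpha)]d\alpha+\sum_i\la_i(\pi_i-\theta_i)^+,
\]
which is nonnegative by \eqref{HT}. Take $\eta_0$ smaller than every $\la_i$, $i\in O$, and than every positive value of $\mu(\out U)-\la(U)$. The hypothesis then forces the integrand to vanish. Applied to $U_0$, it also gives $\pi_i\le\theta_i$ for all $i$.
\end{proof}

\begin{prop}\label{propS}
There is a constant $K_0$ such that, for every fluid path of type S, $q$ is constant on $[K_0\|q(0)\|,\iy)$, and $\Phi(q)=0$ there.
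\end{prop}

\begin{proof}
Fix $x>0$ at which the path and the functions $\ell_u(q)$ and $\ell_i(q)\w\theta_i$ are differentiable. Let $y_u$ be the derivative of $\ell_u(q)$, so that $|y_u|\le K$ and $y_d=0$. Put
\[
\kappa_e=\dot g_e\exp(-y_v)-\dot a_e\exp(-y_u).
\]
The nonnegative functions $q_e$ and $\rho_e(q)$ have zero derivative where they vanish. There are three cases.

(a) $q_e=0$. Then $\dot a_e=\dot g_e$. If $\rho_e>0$, both rates are zero by \eqref{S}. If $\rho_e=0$, then $y_u=y_v$. In either case $\kappa_e=0$.

(b) $q_e>0$ and $\rho_e>0$. Then $\kappa_e=\mu_e\exp(-y_v)\ge1/K$.

(c) $q_e>0$ and $\rho_e=0$. Then $\dot g_e=\mu_e$ and $\dot a_e=\mu_e(1+\Delta_ey)$, so
\[
\kappa_e=\mu_e\exp(-y_u)\big(\exp(\Delta_ey)-1-\Delta_ey\big)\ge\dot q_e^2/K.
\]

Multiply \eqref{fl} by $1-\exp(-y_u)$ and sum over $u$, to get
\[
\sum_e\dot q_e+\sum_e\kappa_e=\sum_i\dot m_i(1-\exp(-y_i)).
\]
The derivative of $\la_i(\ell_i(q)\w\theta_i)$ is $\dot m_iy_i$. This follows from \eqref{S} if $\ell_i\ne\theta_i$, and otherwise differentiability forces $y_i=0$. Hence
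\begin{equation}\label{diss}
\eta:=-\frac{d}{dx}\Phi(q)=\sum_e\kappa_e+\sum_i\dot m_i\big(\exp(-y_i)-1+y_i\big)\ge0.
\end{equation}

We claim that there is $\eta_1>0$, depending only on the data, such that $\eta<\eta_1$ implies $\Phi(q)=0$. If $\eta$ is small, case (b) does not occur, and $|\dot q_e|\le K\sqrt\eta$ for all $e$. In cases (a) and (c) one has $q_e=\mu_e(\Delta_e\ell)^+$, so $\Phi(q)=F(\ell(q))$. Let $U$ be a level set of $\ell(q)$. An edge leaving $U$ has $q_e>0$, so $\dot g_e=\mu_e$. An edge entering $U$ has $q_e=0$ and $\rho_e>0$, so $\dot g_e=0$. Summing \eqref{fl} over $U$ gives
\[
\mu(\out U)\le\sum_{i\in U\cap O}\dot m_i+K\sqrt\eta\le\la(\{i\in U\cap O:\ell_i\le\theta_i\})+K\sqrt\eta.
\]
Lemma \ref{cut} proves the claim.

Thus $\Phi(q)$ is nonincreasing, and decreases at rate at least $\eta_1$ while it is positive. It vanishes from time $\Phi(q(0))/\eta_1\le K\|q(0)\|$ on. After that time $\eta=0$ almost everywhere, and so $\dot q=0$.
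\end{proof}

\section{\textbf{Routing without Regret}}\label{sec4}

We now obtain the same conclusion with no knowledge of the rule that the customers follow. A fluid path is of \emph{type H} if, almost everywhere,
\begin{equation}\label{H}
\dot a_e(x)=0\text{ where }A_v(X_e(x))>A_u(x),\qquad
\dot m_i(x)=\begin{cases}\la_i&\text{where }A_i(x)-x<\theta_i,\\0&\text{where }A_i(x)-x>\theta_i.\end{cases}
\end{equation}

\begin{lem}\label{localH}
In Lemma \ref{local}, let the sample sequence be of type H, and fix $\bar x>0$. Then, uniformly over the decisions made at times $t\le t_n+\bar x/\sqrt n$,
\begin{align*}
&\sqrt n\big(A^n_v(X^n_e(t))-A^n_u(t)\big)=o(1)&&\text{if a customer enters $e$ at time $t$,}\\
&\sqrt n(A^n_i(t)-t)\le\theta_i+o(1)&&\text{if a customer joins at $i$ at time $t$,}\\
&\sqrt n(A^n_i(t)-t)\ge\theta_i-o(1)&&\text{if a customer leaves at $i$ at time $t$.}
\end{align*}
Consequently, every local limit is of type H.
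\end{lem}

\begin{proof}
The last two statements follow from the definition of regret, as $h_i$ is strictly increasing. For the first, suppose that the customer arrived at $i$ at time $t^0\le t$, and reaches $d$ at time $t^1$. By \eqref{A},
\[
t^1\ge A^n_v(X^n_e(t))\ge A^n_u(t)\ge A^n_i(t^0).
\]
By \eqref{exit} and the bound on the growth of $\hat Q^n$ in the proof of Lemma \ref{local}, $\sqrt n(A^n_i(t^0)-t^0)$ is bounded, uniformly over these customers. For each $\eps>0$, the function $h_i(\cdot+\eps)-h_i(\cdot)$ is bounded away from zero on bounded sets. Vanishing regret therefore gives $\sqrt n(t^1-A^n_i(t^0))=o(1)$, which proves the first statement. Now \eqref{H} follows from the u.o.c.\ convergence in Lemma \ref{local}, as \eqref{S} did.
\end{proof}

\begin{prop}\label{propH}
The conclusion of Proposition \ref{propS} holds for fluid paths of type H, with a possibly larger $K_0$.
\end{prop}

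\begin{proof}
\emph{Step 1: time measured at the destination.}
Let $s_0$ be the maximum of $X_P(0)$ over the paths ending at $d$. Then $s_0\le K\|q(0)\|$. Each $A_u$ is nondecreasing and $K$-Lipschitz, and $A_u(x)\ge x$. For $s\ge s_0$ define
\[
\tau_u(s)=\max\{x\ge0:A_u(x)\le s\},\qquad \pi_u(s)=s-\tau_u(s)\in[0,s].
\]
Then $\tau_d(s)=s$ and $A_u(\tau_u(s))=s$. Hence $\tau_u(s')-\tau_u(s)\ge(s'-s)/K$ for $s'>s$. The functions $\tau_u$ may have jumps. We claim that
\begin{equation}\label{sink}
a_e(\tau_u(s))=g_e(\tau_v(s)),\qquad q_e(\tau_u(s))=\mu_e(\Delta_e\pi(s))^+.
\end{equation}
Let $x^*=\max\{x:A_v(X_e(x))\le s\}$, which exists because $s\ge s_0$. Then $X_e(x^*)=\tau_v(s)$. Also $x^*\le\tau_u(s)$, since $A_u\le A_v\circ X_e$. On $(x^*,\tau_u(s)]$ we have $A_v\circ X_e>s\ge A_u$, so $a_e$ is constant there by \eqref{H}. With \eqref{fifo}, this gives the first identity. It implies $q_e(\tau_u)=g_e(\tau_v)-g_e(\tau_u)\le\mu_e(\tau_v-\tau_u)^+$. The reverse inequality follows from $X_e(\tau_u)\ge X_e(x^*)=\tau_v$. Since $\tau_v-\tau_u=\Delta_e\pi$, the claim is proved.

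\emph{Step 2: regularity.}
Put $\xi_e(s)=a_e(\tau_u(s))$ for edges, and $\xi_u(s)=m_u(\tau_u(s))$ for nodes. These functions are nondecreasing. Integrating \eqref{fl} up to $\tau_u(s)$ and using \eqref{sink} shows that
\begin{equation}\label{cons}
\sum_{e\in\out\{u\}}\xi_e-\sum_{e\in\inc\{u\}}\xi_e-\xi_u\quad\text{is constant, for each }u\in V.
\end{equation}
For edges into $d$, $\xi_e=g_e$ is Lipschitz. By \eqref{cons} and backward induction over the acyclic graph, all $\xi_e$ and $\xi_u$ are Lipschitz. Let
\begin{equation}\label{Psi}
\Psi(s)=F(\pi(s))=\sum_eq_e(\tau_u(s))-\sum_i\la_i(\pi_i(s)\w\theta_i).
\end{equation}
Each edge term equals $\xi_e-g_e\circ\tau_u$, a Lipschitz function minus a nondecreasing one.

Each origin term is Lipschitz. To see this, let $s<s'$. On the interval $(\tau_i(s)\vee(s'-\theta_i),\tau_i(s')]$ we have $A_i(x)-x<\theta_i$, and so $\dot m_i=\la_i$. The length of this interval is therefore at most $(\xi_i(s')-\xi_i(s))/\la_i$. Hence the nondecreasing function $\tau_i(s)\vee(s-\theta_i)=s-\pi_i(s)\w\theta_i$ is Lipschitz.

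It follows that, for each term of \eqref{Psi}, taken with its sign, the increment over an interval is at most the integral of the almost everywhere derivative.

\emph{Step 3: dissipation.}
Almost every $s>s_0$ is a point of differentiability of all the $\tau$'s, the $\xi$'s and the terms of \eqref{Psi}. Fix such an $s$, and let $p_u=\tau_u'(s)>0$, so that $p_d=1$.

If $\Delta_e\pi>0$, then by \eqref{sink} $g_e$ has slope $\mu_e$ on $[\tau_u,\tau_v]$. Differentiating $g_e\circ\tau_v$ from the left gives $\xi_e'=\mu_ep_v$. If $\Delta_e\pi<0$, then by \eqref{sink} $g_e$ is constant on $[\tau_v,\tau_u]$, and differentiating from the right gives $\xi_e'=0$. If $\Delta_e\pi=0$, differentiability of $(\Delta_e\pi)^+$ forces $p_u=p_v$. Similarly, by \eqref{H}, $\xi_i'=\la_ip_i$ if $\pi_i<\theta_i$, and $\xi_i'=0$ if $\pi_i>\theta_i$. If $\pi_i=\theta_i$, then $p_i=1$ and $\xi_i'\le\la_i$.

Differentiate \eqref{cons}, multiply by $\log p_u$ and sum over $u$. The result is
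\[
\sum_{e:\Delta_e\pi>0}\mu_ep_v\log\frac{p_v}{p_u}+\sum_{i:\pi_i<\theta_i}\la_ip_i\log p_i=0.
\]
On the other hand,
\[
\eta:=-\Psi'(s)=\sum_{e:\Delta_e\pi>0}\mu_e(p_u-p_v)+\sum_{i:\pi_i<\theta_i}\la_i(1-p_i).
\]
Add the two identities, and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ for $x,y>0$. This yields
\begin{equation}\label{dissH}
\eta\ge\sum_{e:\Delta_e\pi>0}\mu_e(\sqrt{p_u}-\sqrt{p_v})^2\ge0.
\end{equation}

Every $u\in V$ has an outgoing edge with $A_v(X_e(\tau_u))=s$. For that edge $\tau_v\ge X_e(\tau_u)\ge\tau_u$, that is, $\Delta_e\pi\ge0$. Following such edges to $d$ and using \eqref{dissH}, we find that $\eta\le1$ implies $|p_u-1|\le K\sqrt\eta$ for all $u$. If $U$ is a level set of $\pi(s)$, summing the derivative of \eqref{cons} over $U$ gives
\[
\sum_{e\in\out U}\mu_ep_v=\sum_{i\in U\cap O}\xi_i'\le\sum_{i\in U\cap O:\,\pi_i\le\theta_i}\la_ip_i.
\]
By Lemma \ref{cut}, there is $\eta_2>0$, depending only on the data, such that $\eta<\eta_2$ implies $\Psi(s)=0$.

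\emph{Step 4: conclusion.}
We have $\Psi\ge0$ and $\Psi(s_0)\le Ks_0$. By Steps 2 and 3, $\Psi=0$ on $[s_1,\iy)$, where $s_1=s_0+\Psi(s_0)/\eta_2\le K\|q(0)\|$. On this half-line, $p_u=1$ almost everywhere for all $u$. Each term of \eqref{Psi} thus has zero derivative almost everywhere, and is nonincreasing by Step 2. As the sum is constant, each term is constant.

In particular, $g_e\circ\tau_u$ differs from $\xi_e=a_e\circ\tau_u$ by a constant, so both are continuous. Hence $a_e$ and $g_e$ are constant on every interval over which $\tau_u$ jumps after $s_1$. It follows that $q_e$ is constant on $[\tau_u(s_1),\iy)\supset[s_1,\iy)$. Call the resulting vector $\bar q$. For $x\ge s_1$ we have $A_u(x)=x+\ell_u(\bar q)$. For large $s$, therefore, $\pi(s)=\ell(\bar q)$ and $\Phi(\bar q)=\Psi(s)=0$.
\end{proof}

\section{\textbf{The Snapshot Principle and Proof of the Equilibrium Results}}\label{sec5}

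We first collect the properties of the limit equation. The description of cuts by a residual graph, used below, is that of Picard and Queyranne \cite{picque}.

We shall use the following result of Dai and Williams \cite[Theorem 1.3]{daiwil}. Consider a convex polyhedron with nonempty interior, whose facets have inward normals $\nu_j$ and constant reflection vectors $\tilde\nu_j$. Suppose that, for every set $I$ of facets with a common point, the matrix $(\nu_j\cdot\tilde\nu_l)_{j,l\in I}$ and its transpose each map some positive vector to a positive vector. Then, for any drift, nondegenerate covariance and starting point, the semimartingale reflecting Brownian motion with these data exists, is unique in law, and is strong Markov.

\begin{lem}\label{geom}
i. There is $z^*$ with $\gamma_j(z^*)>0$ for all $j$.

ii. The matrices $\Sigma$ and $L+L^\top$ are positive definite, and
\begin{equation}\label{LL}
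L+L^\top=\sum_{i\in O}\la_i\be_i\be_i^\top+\sum_{e\in\calE_1}\mu_e\bn_e\bn_e^\top.
\end{equation}
In particular, $M=L^{-1}$ exists, and $\zeta\cdot M\zeta\ge\|\zeta\|^2/K$ for all $\zeta\in\R^k$.

iii. The indicator of a critical set $U$ is constant on pools, and so defines a vector $z^U\in\R^k$. These vectors generate $\calC$, and $k$ is the rank of the indicator vectors of the critical cuts.

iv. For each initial law on $G$, equation \eqref{RBM} has a solution. The process $Z$ is unique in law and strong Markov.
\end{lem}

\begin{proof}
i. Form the residual graph of $f$: an edge $e$ contributes an arc $u\to v$ if $f_e<\mu_e$, and an arc $v\to u$ if $f_e>0$. An edge of $\calE_0\cup\calE_1$ contributes one arc. This arc lies on no cycle, for otherwise pushing flow around the cycle would change $f_e$. Let $N_u$ be the number of nodes reachable from $u$ in this graph, including $u$, and let $\pi_u=N_d-N_u$. Then $\Delta_e\pi$ is positive on $\calE_1$, negative on $\calE_0$, and zero on free edges. The values on the pools of a small positive multiple of $\pi$ give $z^*$.

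ii. We have $\be_u\bn_e^\top+\bn_e\be_u^\top=\bn_e\bn_e^\top+\be_u\be_u^\top-\be_v\be_v^\top$. Since $\be_u=\be_v$ on free edges and $f=0$ on $\calE_0$,
\[
\sum_{e\in\calE_1}\mu_e(\be_u\be_u^\top-\be_v\be_v^\top)=\sum_{e\in\calE}f_e(\be_u\be_u^\top-\be_v\be_v^\top)=\sum_i\la_i\be_i\be_i^\top.
\]
This proves \eqref{LL}. The same computation gives
\begin{equation}\label{crit}
\sum_{e\in\calE_1}\mu_e\bn_e=\sum_i\la_i\be_i.
\end{equation}
Every wet node has a path to $d$ that avoids $\calE_0$. Hence the vectors $\bn_e$, $e\in\calE_1$, span $\R^k$. The variances are positive because the distributions are continuous, so both matrices are positive definite. Finally, $\zeta\cdot M\zeta=(M\zeta)\cdot L(M\zeta)$.

iii. We have $\mu(\out U)-\la(U)=\sum_{\out U}(\mu_e-f_e)+\sum_{\inc U}f_e$. Thus a nonempty $U$ is critical if and only if $\out U\subset\calE_1$ and $\inc U\subset\calE_0$. In that case $z^U$ is well defined, belongs to $\calC$, and satisfies $\bn_e\cdot z^U=1_{\out U}(e)$ for $e\in\calE_1$.

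Conversely, let $z\in\calC$. Put $\pi_u=\be_u\cdot z$ for wet $u$. For dry $u$, define $\pi_u$ recursively as the minimum of $\pi_v$ over the edges leaving $u$. Then $\Delta_e\pi$ is nonnegative on $\calE_1$ and zero on free edges, and by the detour inequalities it is nonpositive on $\calE_0$. Hence $\pi\ge0$, its nonempty level sets are critical, and $z=\int_0^{\max\pi}z^{U_\alpha}d\alpha$. So the vectors $z^U$ generate $\calC$, and by (i) they span $\R^k$. The map $z\mapsto(\bn_e\cdot z)_{e\in\calE_1}$ is injective, which gives the statement on the rank.

iv. Suppose that $\gamma_j(z^0)=0$ for all $j\in I$, for some $z^0\in G$. If $y_j\ge0$ and $\zeta=\sum_Iy_j\nu_j$, then $\zeta\cdot(z^*-z^0)=\sum_Iy_j\gamma_j(z^*)$. By (i) and (ii),
\begin{equation}\label{copos}
\zeta\cdot M\zeta\ge\frac1K\Big(\sum_{j\in I}y_j\Big)^2.
\end{equation}
Thus neither the matrix $(\nu_j\cdot M\nu_l)_{j,l\in I}$ nor its transpose maps a nonzero $y\ge0$ to a nonpositive vector. By Ville's theorem of the alternative, each of them maps some positive vector to a positive vector. The result of Dai and Williams applies, with $\tilde\nu_j=M\nu_j$ and the driving BM $MW$.

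It remains to remove redundant inequalities from \eqref{G}. If $\gamma_j>0$ throughout $G$, then $Y_j=0$. Otherwise, by linear programming duality, $\gamma_j$ is a combination, with positive coefficients, of functions $\gamma_l$ that define facets. These vanish at every point of $G$ at which $\gamma_j$ does. So $\nu_jY_j$ can be distributed among the terms that belong to facets.
\end{proof}

A \emph{$\del$-solution} on an interval is a triple $(z,w,y)$ of c\`adl\`ag functions such that
\[
Lz=w+\sum_j\nu_jy_j,\qquad \gamma_j(z)\ge-\del,\qquad \int1_{\{\gamma_j(z)>\del\}}dy_j=0,
\]
where each $y_j$ is nondecreasing and has jumps at most $\del$. The next lemma is a version of the oscillation inequality of Kang and Williams \cite[Theorem 4.1]{kanwil}, whose inductive proof becomes short in our case.

\begin{lem}\label{osc}
There is $\del_0>0$ such that every $\del$-solution on $[s,t]$ with $\Osc(w,[s,t])\le\del\le\del_0$ satisfies $\Osc(z,[s,t])+\Osc(y,[s,t])\le K\del$.
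\end{lem}

\begin{proof}
We use induction on the size of the set $I$ of indices for which $y_j$ is not constant. The case $I=\emptyset$ is clear. Let $j\in I$ and $r\in[s,t]$. Let $r'$ be a point nearest to $r$ in the closure of the nonempty set $\{\gamma_j(z)\le\del\}$. On the open interval between $r$ and $r'$, $y_j$ is constant, so the induction hypothesis applies to its closed subintervals. The jumps of $z$ are at most $K\del$. Hence $|\gamma_j(z(r))|\le K\del$ for all $j\in I$ and $r\in[s,t]$.

The set of $\eta$ for which the system $\gamma_j\ge-\eta$ (all $j$), $\gamma_j\le\eta$ ($j\in I$) is solvable is closed, being the projection of a polyhedron. So, if $\del_0$ is small enough, the system is solvable for $\eta=0$, and \eqref{copos} holds for $I$. Let $\zeta=\sum_I\nu_j(y_j(t)-y_j(s))$ and $\bar y=\sum_I(y_j(t)-y_j(s))$. Then
\[
\bar y^2/K\le\zeta\cdot M\zeta=\zeta\cdot(z(t)-z(s))-\zeta\cdot M(w(t)-w(s))\le K\del\bar y.
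\]
Thus $\bar y\le K\del$, and the bound on $z$ follows from the equation.
\end{proof}

We now define the prelimit counterparts of the terms of \eqref{RBM}. Choose a node $u_l$ in each pool $l=1,\dots,k$, and put
\[
Z^n_l=\ell_{u_l}(\hat Q^n),\qquad W^n=\sum_{i\in O}\be_i\hat E^n_i-\sum_{e\in\calE_1}\bn_e\,\hat S^n_e\circ B^n_e.
\]
For $e\in\calE_1$, let $Y^n_e(t)=\sqrt n\mu_e(t-B^n_e(t))$. For a detour $P$, let $\sqrt nY^n_P(t)$ be the number of customers who have completed $P$, as a part of their route, by time $t$. Let $Y^n_i=n^{-1/2}R^n_i$. In a sample sequence of type S, the exceptional customer is left out of the last two counts.

\begin{prop}\label{RSP}
Consider a sample sequence of type S or H, and fix $T$. Then $\|\hat Q^n\|_T$ is bounded, and the following hold, with $o(1)$ uniform over $t\in[0,T]$.

i. $\Phi(\hat Q^n(t))=o(1)$.

ii. For every path $P$,
\[
\sqrt n(X^n_P(t)-t)=\sum_{e\in P}\frac{\hat Q^n_e(t)}{\mu_e}+o(1),\qquad \hat Q^n(X^n_P(t))=\hat Q^n(t)+o(1).
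\]

iii. Disregard the exceptional customer, if there is one. If a customer enters $e$ at time $t$, then $\rho_e(\hat Q^n(t))=o(1)$. If a customer leaves at $i$ at time $t$, then $\ell_i(\hat Q^n(t))\ge\theta_i-o(1)$.

iv. There are $\del_n\to0$ and $w^n=W^n+o(1)$ such that $(Z^n,w^n,Y^n)$ is a $\del_n$-solution on $[0,T]$. These functions are bounded and asymptotically equicontinuous on $[0,T]$.
\end{prop}

\begin{proof}
Fix $R>0$, and let $T_n=T\w\inf\{t:\|\hat Q^n(t)\|\ge R\}$. Then $\|\hat Q^n\|_{T_n}\le R+2$.

\emph{Step 1: (i)--(iii) hold on $[0,T_n]$.}
It suffices to verify them along a subsequence of an arbitrary sequence $t_n\le T_n$. Let $x_*=K_0(R+2)$ and $s_n=(t_n-x_*/\sqrt n)^+$. Take a local limit at $\{s_n\}$, along a subsequence on which $\sqrt n(t_n-s_n)$ converges, say to $\bar x$. Either $\bar x=x_*$, or $s_n=0$ eventually, and then $q(0)=0$. In both cases $\bar x\ge K_0\|q(0)\|$.

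By Proposition \ref{propS} or \ref{propH}, $q$ equals a constant $\bar q$ on $[\bar x,\iy)$, and $\Phi(\bar q)=0$. For $x\ge\bar x$, therefore, $X_P(x)=x+\sum_{e\in P}\bar q_e/\mu_e$ and $A_u(x)=x+\ell_u(\bar q)$. Lemma \ref{local} now gives (i) and (ii). For type S, (iii) is immediate from the strategy. For type H, it follows from Lemma \ref{localH}, since $A_v(X_e(\bar x))-A_u(\bar x)=\rho_e(\bar q)$ and $A_i(\bar x)-\bar x=\ell_i(\bar q)$.

\emph{Step 2: the equation on $[0,T_n]$.}
By (i) and \eqref{Phi}, we have $\hat Q^n_e=o(1)$ for $e\notin\calE_1$, $\rho_e(\hat Q^n)=o(1)$ for $e\notin\calE_0$, and $\ell_i(\hat Q^n)\le\theta_i+o(1)$. In particular, $\Delta_e\ell(\hat Q^n)=o(1)$ on free edges. Therefore
\begin{equation}\label{ssc}
\begin{gathered}
\ell_u(\hat Q^n)=\be_u\cdot Z^n+o(1)\quad(u\text{ wet}),\\
\hat Q^n_e=\mu_e\bn_e\cdot Z^n+o(1)\quad(e\in\calE_1),\qquad \hat Q^n_e=o(1)\quad(e\notin\calE_1).
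\end{gathered}
\end{equation}
For a detour $P$, $\bn_P\cdot Z^n\le\sum_{e\in P}\hat Q^n_e/\mu_e+o(1)=o(1)$. Hence $\gamma_j(Z^n)\ge-o(1)$ for all $j$.

Multiply \eqref{bal} by $n^{-1/2}\be_u$ and sum over $u$:
\[
\sum_e\be_u\hat Q^n_e=n^{-1/2}\sum_i\be_iJ^n_i-n^{-1/2}\sum_e\bn_eD^n_e.
\]
By \eqref{ssc}, the left side is $LZ^n+o(1)$. On the right, free edges contribute nothing. The edges of $\calE_0$ on any route split uniquely into detours, and a customer in the middle of a detour is present at an edge of $\calE_0$. By \eqref{ssc} again,
\[
n^{-1/2}\sum_{e\in\calE_0}\bn_eD^n_e=\sum_P\bn_PY^n_P+o(1).
\]
For $e\in\calE_1$ and $i\in O$,
\begin{align*}
n^{-1/2}D^n_e(t)&=\hat S^n_e(B^n_e(t))+\sqrt n\mu_et-Y^n_e(t),\\
n^{-1/2}J^n_i(t)&=\hat E^n_i(t)+\sqrt n\la_it-Y^n_i(t)+o(1).
\end{align*}
The terms of order $\sqrt n$ cancel by \eqref{crit}, and we obtain $LZ^n=W^n+o(1)+\sum_j\nu_jY^n_j$.

It remains to check that $Y^n_j$ increases only when $\gamma_j(Z^n)\le o(1)$. For $e\in\calE_1$ this follows from \eqref{ssc}, because the server idles only when $Q^n_e=0$. For an origin it follows from (iii). Suppose that a customer who is not exceptional completes a detour $P$ at time $t$. By (ii), at the times at which he entered its edges, $\hat Q^n$ was equal to $\hat Q^n(t)+o(1)$. By (iii), $\rho_e(\hat Q^n(t))=o(1)$ for all $e\in P$. Also $\hat Q^n_e(t)=o(1)$ for these edges, so $\bn_P\cdot Z^n(t)=o(1)$. We thus have a $\del_n$-solution on $[0,T_n]$, with $\del_n\to0$.

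\emph{Step 3: removal of $T_n$.}
The functions $B^n_e$ are $1$-Lipschitz and vanish at zero. Hence the $W^n$ are asymptotically equicontinuous on $[0,T]$. Choose $h>0$, independently of $R$, such that for large $n$ their oscillation on intervals of length $h$ is at most $\del_0/2$. Lemma \ref{osc} and \eqref{ssc} give $\|\hat Q^n\|_{T_n}\le K(1+T/h)$ for large $n$. This bound does not depend on $R$. Taking $R$ larger than it, we get $T_n=T$ for large $n$. Lemma \ref{osc}, applied with arbitrarily small $\del$, gives the asymptotic equicontinuity of $Z^n$ and $Y^n$. They are bounded since they vanish at zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $T$, and consider a sample sequence in which everybody follows the snapshot strategy. Let a customer arrive at $i$ at time $t\le T$, and put $q=\hat Q^n(t-)$. Suppose that he joins, and let $P$ be his route. By Proposition \ref{RSP}(ii) and (iii), $\rho_e(q)=o(1)$ for all $e\in P$, and his scaled travel time is
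\[
\sum_{e\in P}q_e/\mu_e+o(1)=\ell_i(q)+o(1).
\]
Since $q$ is bounded and $h_i$ is continuous, his cost, whether he joins or not, is
\begin{equation}\label{cost}
r_i\w h_i(\ell_i(q))+o(1),
\end{equation}
uniformly over such customers. By Proposition \ref{RSP}(ii), $\sqrt n(A^n_i(t)-t)=\ell_i(q)+o(1)$. So the regrets vanish uniformly.

Now choose, for each $n$, one such customer and one action for him, and run the system again with the same primitives, all others following the snapshot strategy. This is another sample sequence of type S. It agrees with the first before the arrival of the chosen customer, so $q$ is the same in both. By Proposition \ref{RSP}(ii), his cost is either $r_i$, or $h_i(\sum_{e\in P'}q_e/\mu_e)+o(1)$, where $P'$ is his new route. In both cases it is at least $r_i\w h_i(\ell_i(q))-o(1)$. By \eqref{cost}, his gain is at most $o(1)$.

On a given realization, any deviating strategy results in one of these actions. Fix $\eps,\eta>0$, and take $\Omega^n$ as in \eqref{Om}. Suppose that for infinitely many $n$ there were a point of $\Omega^n$ at which \eqref{nash} fails, or at which a customer arriving by $T$ has regret above $\eps$. Passing to a subsequence as in \eqref{Om} would contradict what was just proved. Thus both properties hold on $\Omega^n$ for large $n$. As $\eta$ is arbitrary, the theorem follows.
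\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Choose $\eps_n\to0$ such that, with probability tending to $1$, all customers who arrive by time $1/\eps_n$ have regret at most $\eps_n$. Intersect this event with $\Omega^n$ from \eqref{Om}. Any sequence of points in these events has a subsequence that is a sample sequence of type H. Since $\eta$ is arbitrary, the $o(1)$ terms in Proposition \ref{RSP} and in \eqref{ssc} tend to zero in probability, and $(Z^n,W^n,Y^n)$ is $C$-tight. The statement on travel times follows from Proposition \ref{RSP}(ii) and (iii), as in the preceding proof.

Let $(Z,W,Y)$ be a limit point. By Proposition \ref{RSP}(iv), it satisfies the first two relations of \eqref{RBM}, with $Z(0)=0$. For the third, use Skorohod's representation. If $\gamma_j(Z)>0$ on a compact interval, then $Y^n_j$ is constant there for large $n$, and hence so is $Y_j$. For $e\in\calE_1$, tightness of $Y^n_e$ shows that $B^n_e(t)\to t$ u.o.c.\ in probability. So $W$ is a $(b,\Sigma)$-BM.

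We must show that $W$ is a BM for the filtration generated by $(Z,W,Y)$. Fix $t$, and let $N^n$ be the vector with entries $E^n_i(t)+1$ and $D^n_e(t)+1$. Let $N$ be a deterministic vector. The event $\{N^n=N\}$, and the history up to $t$ on this event, are determined by the auxiliary random element and by the first $N_i$, respectively $N_e$, terms of the primitive sequences. This is because strategies depend only on the history. Consequently, the primitive sequences with their first $N^n$ terms deleted have the original law, and are independent of the history up to $t$.

Construct $\tilde E^n$ and $\tilde S^n$ from these sequences as $\hat E^n$ and $\hat S^n$ were constructed, and let $\tilde W^n=\sum_i\be_i\tilde E^n_i-\sum_{e\in\calE_1}\bn_e\tilde S^n_e$. The processes $\tilde E^n_i$ and $\tilde S^n_e$ are the increments of $\hat E^n_i$ and $\hat S^n_e$ from the first renewal epochs after $t$ and $B^n_e(t)$, respectively. For $i\in O$ and $e\in\calE_1$, these epochs tend to $t$ in probability. By $C$-tightness,
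\[
W^n(t+\cdot)-W^n(t)-\tilde W^n\to0\quad\text{u.o.c.\ in probability.}
\]
Since $\tilde W^n$ is independent of $(Z^n,W^n,Y^n)$ on $[0,t]$, the process $W(t+\cdot)-W(t)$ is independent of $(Z,W,Y)$ on $[0,t]$.

Every limit point therefore solves \eqref{RBM}. By Lemma \ref{geom}(iv), $Z^n\To Z$, and \eqref{ssc} completes the proof.
\end{proof}

\section{\textbf{The Stationary Law}}\label{sec6}

When all variances equal $c^2$, identity \eqref{LL} says that $\Sigma=c^2(L+L^\top)$. This puts the generator of $Z$ in divergence form. As $G$ need not be a simple polyhedron, we use this fact in smooth domains and then pass to the limit.

\begin{proof}[Proof of Theorem \ref{th3}]
i. Every critical set contains an origin. By Lemma \ref{geom}(iii), the linear function $\sum_i\la_i\be_i\cdot z$ is therefore positive on $\calC\setminus\{0\}$. In particular, $G$ is compact if all $\theta_i$ are finite.

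Let $p(z)=\exp(b\cdot z/c^2)$. The BM $MW$ has drift $Mb$ and covariance $M\Sigma M^\top=c^2(M+M^\top)$. Its generator $\calA$ thus satisfies
\begin{equation}\label{div}
p\,\calA\varphi=c^2\dv(pM^\top\nabla\varphi).
\end{equation}
Let $\chi:\R\to\R_+$ be smooth and convex, vanish exactly on $(-\iy,0]$, and satisfy $\chi(1)=1$. For large $m$, the set
\[
G_m=\Big\{z:\sum_j\chi(-m\gamma_j(z))+\chi(\|z\|^2-m)\le1\Big\}
\]
is compact and convex, and has a smooth boundary. On $G_m$ we have $\gamma_j\ge-1/m$. At a boundary point with $\|z\|^2\le m$, the inward unit normal $\nu(z)$ is a nonnegative combination of those $\nu_j$ for which $\gamma_j(z)<0$.

The smooth field $M\nu$ satisfies $\nu\cdot M\nu\ge1/K$. In a smooth bounded domain, with a smooth and uniformly oblique direction of reflection, the reflected equation has a unique strong solution \cite{liszn}. So there is a process $Z^m$ in $G_m$ such that
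\[
L\,dZ^m=dW+\nu(Z^m)d\Lambda^m,
\]
where $\Lambda^m$ is continuous and nondecreasing, and increases only when $Z^m\in\partial G_m$. Start it, independently of $W$, from the law $\Pi_m$ on $G_m$ whose density is proportional to $p$.

For smooth $\psi$ and $\alpha>0$, the oblique derivative problem
\[
\alpha\varphi-\calA\varphi=\psi\ \text{ in }G_m,\qquad M\nu\cdot\nabla\varphi=0\ \text{ on }\partial G_m
\]
has a solution that is $C^2$ up to the boundary \cite[Theorem 6.31]{giltru}. By \eqref{div} and the divergence theorem, $\int\calA\varphi\,d\Pi_m=0$. By It\^o's formula,
\[
\int_0^\iy \exp(-\alpha t)\,\EE\psi(Z^m(t))\,dt=\int\varphi\,d\Pi_m=\frac1\alpha\int\psi\,d\Pi_m.
\]
Uniqueness of Laplace transforms shows that $Z^m(t)$ has law $\Pi_m$ for all $t$.

We have $1_{G_m}\to1_G$ pointwise, and $G_m\subset\{z:\gamma_j(z)\ge-1\text{ for all }j\}$. The function $p$ is integrable over this last polyhedron. Indeed, it has the same recession cone as $G$, and integrability over either is equivalent to $b\cdot z<0$ for all nonzero $z$ in that cone. By dominated convergence, $\Pi_m$ converges to the law $\Pi$ on $G$ with density proportional to $p$.

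Until $\|Z^m\|^2$ reaches $m$, the process $Z^m$ is part of a $(1/m)$-solution with $w=LZ^m(0)+W$. As in Step 3 of the proof of Proposition \ref{RSP}, Lemma \ref{osc} shows that this hitting time tends to infinity in probability, and that the solutions are $C$-tight. For each $m$, the increments of $W$ are independent of the past, and this persists in the limit. Any limit point thus solves \eqref{RBM}, and has marginal $\Pi$ at all times. Hence $\Pi$ is stationary.

For uniqueness, note that if $\nu_j\ne0$, then $\gamma_j(Z)$ is a semimartingale whose quadratic variation is a positive multiple of $t$. By the occupation time formula, $Z$ spends zero time on $\partial G$. So every stationary law is carried by the interior of $G$. From an interior point, the law of $Z(1)$ dominates that of the BM killed at $\partial G$, which has a positive density throughout the interior. No two stationary laws are therefore mutually singular. If there were two distinct ones, the normalized positive and negative parts of their difference would be such a pair.

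ii. In the first case, $b\cdot z=\hat\la_o\be_o\cdot z$. In the second, \eqref{crit} gives $\sum_eQ_e=\sum_i\la_i\be_i\cdot Z$, and $b\cdot z=-\beta\sum_i\la_i\be_i\cdot z$. In both cases the quantity of interest is a linear function $\phi(Z)$, with $\phi>0$ on $\calC\setminus\{0\}$. The density $p$ is a function of $\phi$, and $G$ is $\calC$ or $\calC\cap\{\phi\le\theta_o\}$. Since $\calC$ is a $k$-dimensional cone, the volume of $\calC\cap\{\phi\le x\}$ is a finite positive multiple of $x^k$. Thus $p$ is integrable, and (i) gives the stated laws.

iii. Mark objects of the enlarged network by a prime. Let $U'$ be critical there, and put $U=U'\cap V$. Then $\la(U)=\la(U')>0$ and $\out U\subset\out' U'$, so
\[
\la(U)=\mu'(\out'U')\ge\mu(\out U)\ge\la(U).
\]
Hence $U$ is critical, and $\out'U'=\out U$. Every critical cut of the enlarged network is thus a critical cut of the original one, and $k'\le k$ by Lemma \ref{geom}(iii). The ratio of the new density in (ii) to the old one is proportional to $x^{k'-k}$. It is nonincreasing, which implies the stochastic ordering.
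\end{proof}

\end{document}
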